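\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{On dual Liapunov functions and the convergence, tightness and sample complexity of stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We give a test for the almost sure convergence of stochastic approximation that applies even when the o.d.e.\ limit $\dot x=h(x)$ has traps and unbounded solutions. It asks for an integrable density $\rho$ with $\dv(\rho h)\ge\kappa\rho$ away from the target, where $\kappa>0$. The density may vanish to a finite order $m$, on a set with arbitrary singularities. Under nondegenerate martingale noise the iterates then converge from every initial point, with no stability assumption. For step sizes $A/n$, the probability of not being locked in after $n$ steps is at most $n^{-A\kappa/(1+m)+o(1)}$. This exponent is optimal, and zeros of infinite order can trap the iterates. For positive densities we also treat $\kappa=0$. This yields a test for tightness, and an example in which the iterates are tight but almost surely dense in the whole space.

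\vspace{.3in}

\noindent\textbf{Key words:} stochastic approximation, almost global stability, density functions, tightness of iterates, lock-in probability, sample complexity

\section{Introduction}

The scheme of Robbins and Monro \cite{rm} is commonly analyzed by comparing it with an ordinary differential equation (o.d.e.); see \cite{ljung}, \cite{benaim}, \cite{borkar}. Once the iterates are seen in the domain of attraction of an attractor at a late time, they lock in to it with high probability (\cite{borkar}, Chapter 4; \cite{kamal}, \cite{thoppe}). Kamal \cite{kamal} observed that for a global attractor it is therefore enough to control the \emph{laws} of the iterates: tightness implies almost sure convergence. This was extended to Markov noise in \cite{karmakar}.

The tightness test of \cite{kamal}, however, uses a coercive Liapunov function, which already controls individual paths. Like the tests based on \cite{rs}, \cite{bm} or \cite{vidyasagar}, it requires every solution of the o.d.e.\ to be bounded. A test that works with laws should be able to ignore a null set of bad solutions. For the o.d.e.\ itself there is such a test, Rantzer's dual of Liapunov's theorem \cite{rantzer}: a suitably integrable density with $\dv(\rho h)>0$ a.e.\ certifies that almost every solution converges. Rational densities can be sought by convex optimization \cite{ppr}. We ask whether such a certificate remains valid for stochastic approximation.

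Our main contribution is a positive answer when $\dv(\rho h)\ge\kappa\rho$ with $\kappa>0$ (Theorems \ref{exit} and \ref{conv}). The difficulty lies in the zeros of $\rho$. These cannot be avoided, since $\rho$ must vanish at any saddle of negative divergence (cf.\ \cite{angeli}). The noise repeatedly throws the iterates across the zero set, where the effect on $\log\rho$ is not small, however small the step size. We show that over a stretch of time $T$ the resulting loss is bounded \emph{independently of $T$}, provided the zeros have finite order, while the gain is $\kappa T$. For zeros of infinite order the result is false (Theorem \ref{flat}). One consequence is a relaxation of the Borkar--Meyn condition \cite{bm} that allows escaping directions (Corollary \ref{measures}).

The second contribution concerns sample complexity. The estimates of \cite{borkar}, \cite{kamal}, \cite{thoppe} are conditional on a late visit to the domain of attraction. Ours (Theorem \ref{sample}) is unconditional and holds from any initial point, including one on an escaping solution. For steps of order $1/n$ its exponent cannot be improved.

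The third concerns the borderline inequality $\dv(\rho h)\ge0$. For positive densities, smooth noise and a random initial point, it implies tightness (Theorem \ref{tight}). Here tightness is strictly weaker than almost sure boundedness (Corollary \ref{dense}).

The closest earlier work is van Handel's extension of Rantzer's theorem to It\^o equations \cite{handel}. There the density satisfies a second order inequality involving the noise, and the conclusion holds for almost every initial point. Our inequality involves only the o.d.e. The change of variables in section 4 is in the spirit of that paper. Results on avoidance of traps, such as \cite{pemantle}, section 9 of \cite{benaim} and the recent \cite{qiu}, are local and rest on a linearly unstable direction; degenerate points in dimension one are treated in \cite{kara}. These works need less structure on the noise than we do in (A3) below. On the other hand, we need no invariant splitting or invariant manifold, and the set to be avoided may be singular and unbounded. Our use of negative moments of a function vanishing on a bad set is related to average Liapunov functions \cite{hofbauer} and to the method of \cite{em}.

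Section 2 contains the assumptions, and section 3 the lock-in fact that we use. The tightness test is in section 4. The main estimate is derived in section 5 and applied in section 6. Section 7 deals with zeros of infinite order.

\section{Preliminaries}

We study the $\R^d$-valued iterates
\[
x_{n+1}=x_n+a(n)[h(x_n)+M_{n+1}].
\]
Let $\phi_t$ be the flow of $\dot x=h(x)$, let $\F_n=\sigma(x_0,M_1,\dots,M_n)$, and put
\[
t(n)=\sum_{j<n}a(j),\qquad b_k(n)=\sum_{j\ge n}a(j)^k,\qquad \br x=(1+|x|^2)^{1/2}.
\]
The letter $\omega$ denotes a nondecreasing $[0,\infty]$-valued function with $\omega(0+)=0$. Call $g$ \emph{tame} on a set if $|g(x')-g(x)|\le\omega(|x'-x|/\br x)$ there. This holds for continuous functions on compact sets, and on $\R^d$ whenever $\br x|Dg(x)|$ is bounded. Except in sections 3 and 4, which have their own hypotheses, we assume the following.

\begin{itemize}
\item[\textbf{(A1)}] $h$ is $C^1$, and $Dh$ is bounded and tame.
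\item[\textbf{(A2)}] $a(n)>0$, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. For every $T$, the ratios $a(n)/a(j)$ with $|t(n)-t(j)|\le T$ are bounded.
\item[\textbf{(A3)}] For $s(x)=\br x^\beta$ with some $\beta\in[0,1]$,
\[
\E[M_{n+1}|\F_n]=0,\qquad \E[M_{n+1}M_{n+1}^\top|\F_n]=s(x_n)^2\Sigma(x_n),
\]
where $\Sigma$ is bounded, tame and uniformly positive definite. For each $k$ there is a constant $L_k$ with $\E[|M_{n+1}|^k|\F_n]\le L_ks(x_n)^k$.
\end{itemize}

The ratio condition comes from \cite{kamal} and holds for $a(n)=A(n+1)^{-\alpha}$, $\frac12<\alpha\le1$. Additive noise has $\beta=0$. For $\beta=1$ the moment bounds follow from the exponential tail condition of \cite{kamal}. The noise may be discrete.

Next let $U\subset\R^d$ be open. We consider functions $\rho:U\to[0,\infty)$ with the following properties.

\begin{itemize}
\item[\textbf{(A4)}] $\rho=|p|^\gamma e^{-V}$, where $\gamma>0$, $V$ is tame on $U$, and $p\in C^\ell(U)$ for some $\ell\ge0$. For $x,x'\in U$,
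\begin{gather*}
N(x):=\max_{0\le j\le\ell}\br x^j|D^jp(x)|>0,\\
\br x^\ell|D^\ell p(x')-D^\ell p(x)|\le\omega(|x'-x|/\br x)\,N(x).
\end{gather*}
If $\beta<1$, then $\log\rho$ is finite and tame on $U\cap\{|x|>R_0\}$ for some $R_0$.
\item[\textbf{(A5)}] $\int_U\rho<\infty$, and there are $c_0,\kappa>0$ such that
\[
\rho(\phi_t(x))\det D\phi_t(x)\ge c_0e^{\kappa t}\rho(x)\quad\text{whenever }\phi_{[0,t]}(x)\subset U.
\]
\end{itemize}

We call $m:=\gamma\ell$ the \emph{order} of $\rho$. Any nonzero polynomial can serve as $p$, with $\ell$ its degree. If $U$ is bounded, so can any smooth function on a neighborhood of $\bar U$ that has no zero of infinite order. By Liouville's formula, the inequality in (A5) holds with $c_0=1$ if $\rho$ is $C^1$ and $\dv(\rho h)\ge\kappa\rho$ on $U$.

A closed set $F$ is \emph{well inside} $U$ if, for some $\eta>0$, $\dist(x,U^c)\ge\eta\br x$ for all $x\in F$. Throughout, $H$ is a compact asymptotically stable invariant set of the o.d.e., with open domain of attraction $\D$. Under (A1)--(A5) we prove the following.

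\begin{itemize}
\item The iterates leave any $F$ well inside $U$, at any exponential rate less than $\kappa/(1+m)$ in o.d.e.\ time, up to an error $O(b_k)$ with $k$ arbitrary.
\item If $U^c$ is a compact subset of $\D$, then $x_n\to H$ a.s., and the same rate governs the sample complexity.
\end{itemize}

Constants may change from line to line.

\section{Convergence for recurrent iterates}

The following is the standard lock-in estimate (\cite{borkar}, Chapter 4). We recall the proof to fix the form we need.

\begin{lemma}\label{lock}
Let $h$ be Lipschitz, $\sum a(n)=\infty$, $\sum a(n)^2<\infty$, $\E[M_{n+1}|\F_n]=0$ and $\E[|M_{n+1}|^2|\F_n]\le C\br{x_n}^2$. Let $E\subset\D$ be compact and let $O$ be a neighborhood of $H$. There are $T_0$ and $C$ such that, on $\{x_n\in E\}$,
\[
\PP[x_j\in O\text{ whenever }t(j)\ge t(n)+T_0\,|\,\F_n]\ge1-Cb_2(n).
\]
Almost surely, if $x_n\in E$ infinitely often then $x_n\to H$.
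\end{lemma}

\begin{proof}
By enlarging $C$ we may assume that $n$ is large. Let $B\subset\D$ be a compact neighborhood of $E\cup H$. Choose $\delta$ so that the $2\delta$-neighborhood of $H$ lies in $B\cap O$, and $T_0$ so that $\phi_t(B)$ is within $\delta$ of $H$ for $t\ge T_0$. Put $n_0=n$ and $n_{i+1}=\min\{j:t(j)\ge t(n_i)+T_0\}$.

Suppose $x_{n_i}\in B$. By the Doob and Gronwall inequalities, the iterates stay within $\delta$ of the o.d.e.\ solution from $x_{n_i}$ until step $n_{i+2}$, except with conditional probability at most $C\sum_{n_i\le j<n_{i+2}}a(j)^2$. If no exception occurs, induction gives $x_j\in B\cap O$ for all $j\ge n_1$. This proves the bound. By L\'evy's zero--one law, iterates that visit $E$ infinitely often a.s.\ remain in $O$ eventually. Now let $O$ shrink to $H$.
\end{proof}

\section{A dual condition for tightness}

This section treats positive densities and $\kappa=0$. It is independent of the later ones, and the noise may be degenerate. We assume:

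\begin{itemize}
\item[\textbf{(B1)}] $M_{n+1}=G(x_n,\xi_{n+1})$, where the $\xi_n$ are i.i.d., $\E G(x,\xi_1)=0$ and $\E|G(0,\xi_1)|^2<\infty$. Both $h$ and $G(\cdot,\xi)$ are $C^1$ with derivatives bounded by $L$. The steps satisfy $0<a(n)\le1/(4L)$, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. The point $x_0$ is independent of $(\xi_n)$ and has a density $f$.
\item[\textbf{(B2)}] $\rho=e^{-V}$ is integrable on $\R^d$, where $V$ is $C^2$ and $\br x|\nabla V|+\br x^2|D^2V|$ is bounded.
\end{itemize}
Put $d\mu=\rho\,dx$ and $q=\dv(\rho h)/\rho=\dv h-\nabla V\cdot h$. The usual condition $\nabla V\cdot h\le0$ is thus replaced below by $\nabla V\cdot h\le\dv h$.

\begin{theorem}\label{tight}
Assume (B1), (B2), and $q\ge0$ outside a compact set $K\subset\D$. (The case $H=K=\emptyset$ is allowed.) Then the iterates are tight. If $\D$ has full Lebesgue measure, in particular if $q>0$ a.e.\ outside $K$, then $x_n\to H$ a.s.
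\end{theorem}

\begin{proof}
For fixed $(\xi_j)$, each step is the identity plus a contraction. So $x_0\mapsto x_n$ is a diffeomorphism, with Jacobian $J_n>0$. Put $Z_n=\rho(x_n)J_n/f(x_0)$. A change of variables gives
\begin{equation}\label{liouville}
\E[Z_n\mathbb I\{x_n\in E\}]\le\mu(E)\quad\text{for every Borel set }E.
\end{equation}
The series $\sum|x_{n+1}-x_n|^2/\br{x_n}^2$ has finite mean, so it converges a.s. Hence for large $n$, Taylor's formula for $V$ and for $\log\det$ gives
\begin{align*}
\log\frac{Z_{n+1}}{Z_n}={}&a(n)q(x_n)+a(n)(\dv G-\nabla V\cdot G)(x_n,\xi_{n+1})\\
&+O\big(a(n)^2+|x_{n+1}-x_n|^2/\br{x_n}^2\big).
\end{align*}
The second terms are the increments of an $L^2$-bounded martingale. Therefore $\log Z_n-\sum_{j<n}a(j)q(x_j)$ converges a.s.

Let $\Omega_0=\{x_n\not\to H\}$. By Lemma \ref{lock}, a.s.\ on $\Omega_0$ the set $K$ is visited finitely often, so $\inf_nZ_n>0$. By (\ref{liouville}), for every $\delta>0$,
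\[
\PP[\Omega_0,\ x_n\in E]\le\PP[\Omega_0,\ \inf_jZ_j<\delta]+\mu(E)/\delta.
\]
It follows that
\begin{equation}\label{ui}
\sup_n\PP[\Omega_0,\ x_n\in E]\to0\quad\text{as }\mu(E)\to0.
\end{equation}
Since $\mu$ is finite and the iterates are bounded off $\Omega_0$, they are tight.

If $\D$ has full measure, take a compact $E\subset\D$ with $\mu(E^c)$ small. Then $\PP[\Omega_0,\ x_n\notin E]$ is uniformly small by (\ref{ui}), and $\PP[\Omega_0,\ x_n\in E]\to0$ by Lemma \ref{lock}. So $\PP[\Omega_0]=0$. Finally, $\D^c$ is invariant, whence
\[
\mu(\D^c)=\mu(\phi_1(\D^c))=\int_{\D^c}\exp\Big(\int_0^1q(\phi_t(x))\,dt\Big)\,d\mu(x).
\]
If $q>0$ a.e.\ outside $K$, this forces $\mu(\D^c)=0$.
\end{proof}

In \cite{kamal}, tight iterates are a.s.\ bounded because there is a global attractor. Without one this can fail completely.

\begin{corollary}\label{dense}
There is a smooth Lipschitz $h$ on $\R^4$ such that, for every scheme satisfying (B1), the iterates are tight and a.s.\ dense in $\R^4$.
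\end{corollary}

\begin{proof}
Every closed connected manifold of dimension at least three carries a smooth flow that preserves a given smooth volume and is ergodic \cite{anosov}. Take such a flow on $S^4$. Its vector field has a zero. Stereographic projection from that zero gives a field $h$ on $\R^4$, whose derivative is bounded because the original field vanishes at the pole. Its flow preserves $\rho=\br x^{-8}$ and is ergodic. So $q=0$, the iterates are tight, and (\ref{ui}) holds with $\Omega_0$ the whole space.

Let $O$ be an open ball and $O'$ the concentric ball of half the radius. By ergodicity there are $T$ and a compact $E$, with $\mu(E^c)$ as small as we like, such that all solutions from $E$ enter $O'$ before time $T$. The tracking estimate in Lemma \ref{lock} gives
\[
\PP[x_j\in O\text{ for some }j\ge n]\ge\PP[x_n\in E]-o(1).
\]
By (\ref{ui}), $O$ is a.s.\ visited infinitely often. Apply this to a countable base of balls.
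\end{proof}

\section{Exit probability}

Assume (A1)--(A5), and let $F$ be well inside $U$, with constant $\eta$. We bound the probability that the iterates remain in $F$ for a long time. Fix $0<\lambda<\kappa/(1+m)$ and $k\ge2$. Choose $\theta>0$ with
\begin{equation}\label{theta}
\theta m<1,\qquad \lambda<\frac{\kappa\theta}{1+\theta}.
\end{equation}
We cut time into blocks of length about $T\ge1$, with $T$ to be chosen at the end. The following conventions are essential. \emph{Constants called $c$ or $c_1$ do not depend on $T$.} Constants $C_T$, and those implicit in $\asymp$, may depend on $T$ and $k$. The expressions $o(1)$ and `for large $n$' refer to $n\to\infty$ with $T$ fixed, uniformly in the state and the sample point.

We successively bound
\begin{enumerate}
\item the fluctuation of the iterates over one block,
\item the transition density of a slightly blurred copy of the iterates,
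\item two integrals of the resulting kernel,
\item the quantity $\int f^{1+\theta}\rho^{-\theta}$, where $f$ is the density of the surviving mass.
\end{enumerate}

\subsection{Fluctuations over one block}

Let $n$ be large, and put
\[
n'=\min\{j:t(j)\ge t(n)+T\},\qquad T'=t(n')-t(n)\in[T,T+1],\qquad \epsilon=\sqrt{a(n)}.
\]
By (A2), $a(j)\asymp\epsilon^2$ for $n\le j\le n'$. Define noiseless iterates by $\bar x_n=x$ and $\bar x_{j+1}=\bar x_j+a(j)h(\bar x_j)$, and let $\Phi(x)=\bar x_{n'}$. Then $\Phi$ is a $C^1$ diffeomorphism, and $\Phi$, $\Phi^{-1}$ are $C_T$-Lipschitz. Gronwall's inequality gives
\begin{equation}\label{euler}
\br{\bar x_j}\asymp\br x,\qquad |\bar x_j-\phi_{t(j)-t(n)}(x)|\le C_T\epsilon^2\br x.
\end{equation}
Since $\log\det D\Phi(x)=\sum_ja(j)\dv h(\bar x_j)+o(1)$ and $Dh$ is tame,
\begin{equation}\label{jac}
J(x):=\det D\Phi(x)=(1+o(1))\det D\phi_{T'}(x).
\end{equation}
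Let $\Pi_j=\partial\bar x_{n'}/\partial\bar x_{j+1}$, and define
\[
Q(x)=\Big(\sum_{j=n}^{n'-1}a(j)^2s(\bar x_j)^2\,\Pi_j\Sigma(\bar x_j)\Pi_j^\top\Big)^{1/2}.
\]
All eigenvalues of $Q(x)$ are $\asymp\epsilon s(x)$. As $Dh$, $\Sigma$ and $\log s$ are tame, we have, uniformly in $n$,
\begin{equation}\label{slow}
Q(x')^{-1}Q(x)\to I\quad\text{as }|x'-x|/\br x\to0.
\end{equation}
Now condition on $\F_n$ and take $x=x_n$. Put $e_j=x_j-\bar x_j$ and $e^*=\max_{n\le j\le n'}|e_j|$.

\begin{lemma}\label{clt}
For each $r\ge2$ and large $n$, the conditional $L^r$ norm of $e^*$ is at most $C_{T,r}\epsilon s(x)$. Moreover, uniformly over convex sets $E$,
\[
\PP[Q(x)^{-1}e_{n'}\in E\,|\,\F_n]=\int_E(2\pi)^{-d/2}e^{-|v|^2/2}\,dv+o(1).
\]
\end{lemma}

\begin{proof}
We have $s(x_j)\le C_Ts(x)+e^*$. The Gronwall and Burkholder inequalities give $\|e^*\|_r\le C_{T,r}\epsilon(s(x)+\|e^*\|_r)$, and the first claim follows. Linearizing along $\bar x_j$, we get
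\[
\Big|e_{n'}-\sum_ja(j)\Pi_jM_{j+1}\Big|\le C_Te^*\omega(C_Te^*/\br x).
\]
After multiplication by $Q(x)^{-1}$, this error tends to zero in probability. Consider the martingale differences $a(j)Q(x)^{-1}\Pi_jM_{j+1}$. The sum of their conditional covariances tends to $I$ in probability, by tameness and the first claim. The sum of their fourth moments is at most $C_T\epsilon^2$. So the martingale central limit theorem (\cite{hh}, Chapter 3) applies along any sequence of blocks, initial points and conditional laws with $n\to\infty$. The convergence is therefore uniform in these data. Finally, weak convergence to a nondegenerate Gaussian law is uniform over convex sets \cite{rao}.
\end{proof}

Call the block \emph{good} if $e^*\le\epsilon^{2/3}s(x_n)$, and denote this event by $\mathcal G$. Taking $r=6k$ gives
\begin{equation}\label{bad}
\PP[\mathcal G^c|\F_n]\le C_Ta(n)^k.
\end{equation}

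\subsection{Bound for the transition density}

The iterates need not have densities, so we blur them. Let $(\zeta_j)$ be independent, uniform on the unit ball, and independent of the iterates. For a small $\delta=\delta(T)\in(0,1)$ put
\[
Y_j=x_j+\delta\sqrt{a(j)}\,s(x_j)\zeta_j.
\]
These are auxiliary variables, and the algorithm is unchanged. Define
\[
\K(y,y')=\frac{\mathbb I\{|v|\le\epsilon^{-1/2}\}}{\det Q(y)\,(1+|v|)^{d+1}},\qquad\text{where }v=Q(y)^{-1}(y'-\Phi(y)).
\]

\begin{lemma}\label{density}
For a suitable $\delta(T)$ and large $n$, the measure $\PP[\mathcal G,\ Y_{n'}\in dy'\,|\,\F_n,\zeta_n]$ has density at most $c\,\K(Y_n,y')$.
\end{lemma}

\begin{proof}
Write $x=x_n$ and $r=\delta\sqrt{a(n')}\,s(\Phi(x))\asymp\delta\epsilon s(x)$. Choose $\delta$ so small that, always,
\begin{equation}\label{delta}
2r|Q(x)^{-1}|\le1,\qquad |Q(x)^{-1}(\Phi(Y_n)-\Phi(x))|\le1.
\end{equation}
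On $\mathcal G$, the blurring radius at step $n'$ lies in $[r/2,2r]$. So the density at $y'$ is at most
\[
4^d\,\frac{\PP[\,|x_{n'}-y'|\le2r\,|\,\F_n]}{\mathrm{vol}\,B(y',2r)}
=\frac{4^d}{\det Q(x)}\cdot\frac{\PP[Q(x)^{-1}e_{n'}\in E\,|\,\F_n]}{\mathrm{vol}\,E}.
\]
Here $E$ is an ellipsoid centered at $u=Q(x)^{-1}(y'-\Phi(x))$. It lies in the unit ball about $u$, and its volume is at least $1/C_T$. By the two parts of Lemma \ref{clt}, the last fraction is at most
\[
\min\big\{C_T(1+|u|)^{-d-2},\ c(1+|u|)^{-d-1}+o(1)\big\}.
\]
Use the first bound if $1+|u|\ge C_T$ and the second otherwise. For large $n$ the minimum is then at most $c(1+|u|)^{-d-1}$, with $c$ depending only on $d$.

By (\ref{slow}) and (\ref{delta}), replacing $x$ by $Y_n$ costs another factor depending only on $d$. Finally, on $\mathcal G$ we have $|Q(Y_n)^{-1}(Y_{n'}-\Phi(Y_n))|\le C_T\epsilon^{-1/3}\le\epsilon^{-1/2}$.
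\end{proof}

\subsection{Two integrals of the kernel}

The eccentricity of $Q(y)$ may grow exponentially in $T$. This does no harm, because at small scales $p$ is close to a polynomial of degree at most $\ell$, and that class is invariant under all affine maps.

\begin{lemma}\label{sublevel}
Let $\sigma>0$ and $\sigma\ell<1$. There are $\eta_0,c>0$, depending only on $d,\ell,\sigma$, with the following property. Let $g$ be $C^\ell$ on the closed unit ball, let $N_g:=\max_{j\le\ell}|D^jg(0)|>0$, and suppose $|D^\ell g-D^\ell g(0)|\le\eta_0N_g$. Then
\[
\sup|g|\le cN_g,\qquad \int_{|v|\le1}|g|^{-\sigma}\,dv\le cN_g^{-\sigma}.
\]
\end{lemma}

\begin{proof}
Normalize $N_g=1$. Then $g$ is within $\eta_0$, in $C^\ell$, of its Taylor polynomial. This polynomial belongs to the compact set $\mathcal P$ of polynomials $P$ of degree at most $\ell$ with $N_P=1$. The first bound follows.

If $P\in\mathcal P$ has degree $j$, some directional derivative $\partial_e^jP$ is a nonzero constant. Hence $|\partial_e^jg|\ge c_P>0$ for all $g$ in a $C^\ell$-neighborhood of $P$. If $j=0$, this bounds the integral. If $j\ge1$, the one-dimensional sublevel set estimate (see \cite{ccw}) says that, on each chord parallel to $e$, the set $\{|g|\le u\}$ has length at most $c(u/c_P)^{1/j}$. Since $\sigma j<1$, the integral is again bounded on this neighborhood. Finitely many such neighborhoods cover $\mathcal P$, and hence cover an $\eta_0$-neighborhood of $\mathcal P$.
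\end{proof}

In particular, $\rho>0$ a.e.\ on $U$. Let
\[
S=\{y:\dist(\phi_t(y),U^c)\ge\tfrac\eta2\br{\phi_t(y)}\text{ for }0\le t\le T'\}.
\]

\begin{lemma}\label{schur}
For large $n$,
\begin{align}
\int\K(y,y')J(y)\,dy&\le c&&\text{for all }y',\label{s1}\\
\int\K(y,y')\rho(y')^{-\theta}\,dy'&\le c\,\rho(\phi_{T'}(y))^{-\theta}&&\text{for all }y\in S.\label{s2}
\end{align}
\end{lemma}

\begin{proof}
Put $y_0=\Phi^{-1}(y')$. If $\K(y,y')\ne0$, then $|y-y_0|\le C_T\epsilon^{1/2}\br y$. By (\ref{slow}), the integral in (\ref{s1}) is at most
\[
c\int\frac{J(y)\,dy}{\det Q(y_0)\,\big(1+|Q(y_0)^{-1}(y'-\Phi(y))|\big)^{d+1}}=c\int\frac{dv}{(1+|v|)^{d+1}}.
\]

For (\ref{s2}), write $Q=Q(y)$, $z=\Phi(y)$ and $z^*=\phi_{T'}(y)$. The points $z+Qv$ with $|v|\le2\epsilon^{-1/2}$ are within $C_T\epsilon^{1/2}\br{z^*}$ of $z^*$. So they lie in $U$, and $V$ differs from $V(z^*)$ by at most $1$ on them. If $\beta<1$ and $|z|\ge2R_0+1$, the same is true of $\log\rho$, and (\ref{s2}) follows.

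In the remaining cases $\br y\le C_Ts(y)$. By (\ref{euler}), $z^*=z+Qv^*$ with $|v^*|\le C_T\epsilon\le1$. For $1\le R\le2\epsilon^{-1/2}$ put
\[
g(v)=p(z+RQv),\qquad r=R\epsilon s(y)/\br z\le C_T\epsilon^{1/2}.
\]
By (A4), $N_g\ge r^\ell N(z)/C_T$, and on the unit ball
\[
|D^\ell g-D^\ell g(0)|\le C_Tr^\ell\omega(C_Tr)N(z)=o(1)N_g.
\]
Thus for large $n$ Lemma \ref{sublevel} applies with $\sigma=\gamma\theta$, and its constants do not involve $T$. Since $|p(z^*)|\le\sup|g|\le cN_g$, we obtain
\[
\int_{|v|\le R}|p(z+Qv)|^{-\gamma\theta}\,dv\le cR^d|p(z^*)|^{-\gamma\theta}.
\]
Summing over $R=1,2,4,\dots$ with weights $R^{-d-1}$ gives (\ref{s2}).
\end{proof}

\subsection{Bounding the probability of staying in $F$}

Let $n_0$ be large. Condition on $\F_{n_0}$, with $x:=x_{n_0}\in F$. Put $n_{i+1}=n_i'$, and attach the index $i$ to the objects of the block starting at $n_i$. Let $\mathcal B_i$ be the event that the first $i$ blocks are good and $x_j\in F$ for $n_0\le j\le n_i$. Let $f_i$ be the density of $\PP[\mathcal B_i,\ Y_{n_i}\in dy]$. It vanishes outside $U$. Define
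\[
\mathcal E_i=\int_Uf_i^{1+\theta}\rho^{-\theta}.
\]

On $\mathcal B_{i+1}$, the o.d.e.\ solution from $Y_{n_i}$ stays within $C_T\epsilon_i^{2/3}\br{x_{n_i}}$ of the iterates throughout the block, by (\ref{euler}). These iterates lie in $F$, so $Y_{n_i}\in S_i$. Lemma \ref{density} now gives
\[
f_{i+1}(y')\le c\int_{S_i}f_i(y)\K_i(y,y')\,dy.
\]
By H\"older's inequality and (\ref{s1}),
\[
f_{i+1}(y')^{1+\theta}\le c\int_{S_i}f_i(y)^{1+\theta}J_i(y)^{-\theta}\K_i(y,y')\,dy.
\]
Multiply by $\rho(y')^{-\theta}$ and integrate. Using (\ref{s2}), then (\ref{jac}) and (A5), we get
\[
\mathcal E_{i+1}\le c\int_{S_i}f_i(y)^{1+\theta}\big[J_i(y)\rho(\phi_{T_i'}(y))\big]^{-\theta}dy\le c_1e^{-\theta\kappa T}\mathcal E_i.
\]
Because $c_1$ does not depend on $T$, (\ref{theta}) allows us to fix $T$ so that
\[
c_1e^{-\theta\kappa T}\le e^{-(1+\theta)\lambda(T+1)}.
\]
Another use of H\"older's inequality yields
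\begin{equation}\label{Bi}
\PP[\mathcal B_i]=\int f_i\le\Big(\int_U\rho\Big)^{\theta/(1+\theta)}\mathcal E_0^{1/(1+\theta)}e^{-\lambda(T+1)i}.
\end{equation}

It remains to bound $\mathcal E_0$. Put
\[
w(x)=N(x)^\gamma e^{-V(x)}\br x^{-m}.
\]
This function is continuous and strictly positive on $U$, even at the zeros of $\rho$. The density $f_0$ is uniform on the ball about $x$ of radius $r=\delta\epsilon_0s(x)\ge\delta\epsilon_0$. Lemma \ref{sublevel} applies to $g(v)=p(x+rv)$, for which $N_g\ge(r/\br x)^\ell N(x)$. It gives
\[
\mathcal E_0\le c\,\big(r^{d+m}w(x)\big)^{-\theta}.
\]
We substitute this in (\ref{Bi}) and use $\theta/(1+\theta)<1/(1+m)$.

If the iterates stay in $F$ for o.d.e.\ time $t$, then either $\mathcal B_i$ occurs with $i=\lfloor t/(T+1)\rfloor$, or some block is not good. By (\ref{bad}), the latter has probability at most $C_Tb_k(n_0)$. This proves the bound below for large $n_0$. The finitely many other values of $n_0$ are covered by enlarging $C$.

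\begin{theorem}\label{exit}
Assume (A1)--(A5), and let $F$ be well inside $U$. For every $0<\lambda<\kappa/(1+m)$ and $k\ge2$ there is $C$ such that, for all $n_0$ and $t\ge0$, on $\{x_{n_0}\in F\}$,
\begin{multline*}
\PP[x_n\in F\text{ whenever }0\le t(n)-t(n_0)\le t\,|\,\F_{n_0}]\\
\le C\Big(1+\frac1{w(x_{n_0})}\Big)a(n_0)^{-\frac{d+m}{2(1+m)}}e^{-\lambda t}+Cb_k(n_0).
\end{multline*}
In particular, almost surely $x_n\notin F$ infinitely often.
\end{theorem}

For the last assertion, let $t\to\infty$ to get $\PP[x_n\in F\ \forall n\ge n_0]\le Cb_k(n_0)$. The left side is nondecreasing in $n_0$ and the right side tends to zero, so the left side vanishes.

\section{Applications: convergence and sample complexity}

\subsection{Almost sure convergence}

\begin{theorem}\label{conv}
Assume (A1)--(A5), with $U^c$ a compact subset of $\D$. Then $x_n\to H$ almost surely, for every initial condition.
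\end{theorem}

\begin{proof}
Choose a bounded open $B$ with $U^c\subset B\subset\bar B\subset\D$. Then $F=B^c$ is well inside $U$. By Theorem \ref{exit}, $B$ is visited infinitely often, and Lemma \ref{lock} applies.
\end{proof}

As an example, take $\beta=1$ and, for $x=(u,v,z)\in\R^3$,
\[
h(x)=(u,3v,-10z)-\frac{4v^2}{\br x^2}\,x.
\]
The o.d.e.\ has the solution $(e^t,0,0)$. So there is no coercive Liapunov function, and the Borkar--Meyn condition fails. The origin is an equilibrium with $\dv h=-6$, so a density satisfying (A5) near it must vanish there. For $P=|v|/\br x^2$, direct computation gives
\[
\frac{\dot P}P=3-\frac{2u^2+2v^2-20z^2}{\br x^2}-8P^2\ge1-8P^2.
\]
Solutions with $v\ne0$ thus stay in a compact subset of $\{v\ne0\}$, and along them $u/v\to0$ and $z/v\to0$. It follows that $H=\{(0,\pm\sqrt3,0)\}$, which is linearly stable, has $\D=\{v\ne0\}$. As $\dv h$ is bounded, $\rho=P^\gamma$ satisfies (A4) and (A5) on $U=\{P<1/4\}$ for large $\gamma$. Hence $x_n\to H$ a.s.\ from every initial point.

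\subsection{Relaxing the Borkar--Meyn condition}

The next criterion does not require finding a density. Suppose that $h(rx)/r$ converges as $r\to\infty$, in $C^1$ on compact subsets of $\R^d\setminus\{0\}$. Identify $\R^d$ with the open unit ball by $x\mapsto x/\br x$. The flow then extends continuously to the closed ball, and so do the functions
\[
\Lambda(x)=\frac{x\cdot h(x)}{\br x^2},\qquad \Delta(x)=\dv h(x)-d\,\Lambda(x).
\]
On the sphere at infinity, $\Lambda$ is the radial growth rate and $\Delta$ is the divergence of the flow of directions. Call an invariant probability measure $\nu$ of the extended flow \emph{admissible} if
\[
\int\Lambda\,d\nu\ge0\quad\text{and}\quad\int\Delta\,d\nu\le0.
\]

\begin{corollary}\label{measures}
Under (A1)--(A3) and the scaling assumption above, the limit set of the iterates in the closed ball a.s.\ carries an admissible measure. If the support of every admissible measure meets $\D$, then $x_n\to H$ a.s.
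\end{corollary}

\begin{proof}
Let $W$ be a compact subset of the closed ball that carries no admissible measure. The pairs $(\int\Lambda\,d\nu,\int\Delta\,d\nu)$, for invariant $\nu$ on $W$, form a compact convex set disjoint from $[0,\infty)\times(-\infty,0]$. By strict separation there are $r,\kappa>0$ with $\int(\Delta-r\Lambda)\,d\nu\ge2\kappa$ for all such $\nu$. Limits of occupation measures of long orbit segments are invariant. Hence $\Delta-r\Lambda$ has average at least $\kappa$ on every sufficiently long orbit segment in $W$.

For $\rho=\br x^{-d-r}$ we have $\dv(\rho h)/\rho=\Delta-r\Lambda$. So (A4) and (A5) hold, with $p=1$, on $U=\R^d\cap\mathrm{int}\,W$, the interior being relative to the closed ball. If $W'\subset\mathrm{int}\,W$ is compact, then $W'\cap\R^d$ is well inside $U$, since the derivative of $x/\br x$ has norm at most $1/\br x$. By Theorem \ref{exit}, the iterates a.s.\ leave $W'$ infinitely often. This holds simultaneously for all such pairs $W',W$ cut out by finite unions of closed rational balls.

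If the limit set carries no admissible measure, then by weak compactness neither does some neighborhood of it. The iterates then eventually stay in one of the sets $W'$, an event of probability zero. The last assertion follows from Lemma \ref{lock}.
\end{proof}

The Borkar--Meyn condition amounts to $\int\Lambda\,d\nu<0$ for every invariant measure at infinity. Under our noise assumptions, a measure violating it is also excluded when $\int\Delta\,d\nu>0$.

\subsection{A sample complexity result}

\begin{theorem}\label{sample}
Under the assumptions of Theorem \ref{conv}, fix $x_0\in\R^d$ and a neighborhood $O$ of $H$. If $a(n)=A/(n+1)$, then for every $\lambda<\kappa/(1+m)$ there is $C$ such that, for $n\ge1$,
\[
\PP[x_j\in O\ \forall j\ge n]\ge1-Cn^{-A\lambda}.
\]
For no $m\ge0$ can the threshold $\kappa/(1+m)$ be increased. If $a(n)=A(n+1)^{-\alpha}$ with $\frac12<\alpha<1$, the error probability decays faster than every power of $n$.
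\end{theorem}

\begin{proof}
Take $B$ and $F$ as in Theorem \ref{conv}. By (A4) and Taylor's formula, there is $r_0>0$ such that $N(x')\ge N(x)/2$ and $|V(x')-V(x)|\le1$ whenever $x\in F$ and $|x'-x|\le r_0\br x$. Chaining along rays outside a large ball, and using compactness inside it, gives $1/w(x)\le C\br x^r$ on $F$ for some $r\ge1$. By Minkowski's inequality,
\[
\|\br{x_{j+1}}\|_r\le(1+Ca(j))\|\br{x_j}\|_r,
\]
so $\E\br{x_j}^r\le Ce^{L't(j)}$ for a constant $L'$.

Under (A1)--(A3), the bounds (\ref{euler}) and (\ref{bad}), with $T=2T_0+2$, allow us to replace $b_2$ by $b_k$ in the proof of Lemma \ref{lock}. Apply Theorem \ref{exit} from a step $n_0$, with $t=t(n)-t(n_0)-T_0$, and apply Lemma \ref{lock} at the first visit to $B$ from $n_0$ on. For any $0<\lambda'<\kappa/(1+m)$ we get
\[
\PP[\exists j\ge n:x_j\notin O]\le Ce^{L't(n_0)}a(n_0)^{-d/2}e^{-\lambda'(t(n)-t(n_0))}+Cb_k(n_0).
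\]
For $a(n)=A/(n+1)$, take $\lambda'>\lambda$, then $n_0=\lceil n^\vartheta\rceil$ with $\vartheta>0$ small, and then $k$ large. For $\alpha<1$, take $n_0=\lceil\sqrt n\,\rceil$ and $k$ arbitrary. This proves both upper bounds on the error.

For optimality, let $d=1$, $x_0=0$, and let the noise be i.i.d.\ standard Gaussian. Let $h$ be smooth and odd, positive on $(0,2)$ and negative on $(2,\infty)$, with $h(x)=x$ on $[0,1]$ and $h(x)=-x$ on $[3,\infty)$. Then $H=\{\pm2\}$. Put $\rho=|x|^m$ for $|x|<1$ and $\rho=|x|^{-2-m}$ for $|x|>3$. On the union $U$ of these sets, (A4) and (A5) hold with order $m$ and $\kappa=1+m$.

Until they leave $[-1,1]$, the iterates agree with the linear ones. These equal $\pi_jZ_j$, where $\pi_j=\prod_{i<j}(1+a(i))$ is of order $j^A$, and $Z_j=\sum_{i<j}a(i)M_{i+1}/\pi_{i+1}$ converges to a nondegenerate Gaussian variable $Z$. We have $|\E[Z_j|Z]|\le|Z|$. The centered Gaussian sequence $\pi_j(Z_j-\E[Z_j|Z])$ is independent of $Z$, and its variances are at most $\pi_j^2\mathrm{Var}(Z-Z_j)=O(1/j)$. It is thus a centered Gaussian element of the separable space of null sequences, and so stays in $[-\frac12,\frac12]$ with positive probability. Hence
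\[
\PP[\,|x_j|\le1\ \forall j\le n]\ge c\,\PP[\,|Z|\le1/(2\pi_n)]\ge cn^{-A},
\]
which matches $\kappa/(1+m)=1$.
\end{proof}

\section{Zeros of infinite order}

The rate $\kappa/(1+m)$ tends to zero as $m\to\infty$. We close by showing that for zeros of infinite order even the qualitative conclusion of Theorem \ref{exit} fails, although almost every solution of the o.d.e.\ leaves $U$.

\begin{theorem}\label{flat}
There are a planar scheme satisfying (A1)--(A3) and a $C^\infty$ function $\rho\ge0$, positive off a line, such that $\dv(\rho h)\ge\rho/2$ near the origin and yet $\PP[x_n\to0]>0$.
\end{theorem}

\begin{proof}
Write $x=(u,v)$. Take $a(n)=(n+1)^{-2/3}$, i.i.d.\ standard Gaussian noise, and
\[
h(u,v)=\Big(-u,\ v^5-\frac{|u|^{5/4}v}{\sqrt{u^2+v^2}}\Big),
\]
with the second component smoothly cut off outside the unit disc. This field is $C^1$, and $\dv h(0)=-1$. Put
\[
W=u^2+v^{64},\qquad z=v^2\exp(-8W^{1/8}),\qquad \rho=\exp(-z^{-2}),
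\]
with $\rho=0$ on $\{v=0\}$. Then $\rho$ is $C^\infty$. Along the o.d.e.\ near the origin, $\dot v/v\ge v^4-|u|^{1/4}$ and $\dot W\le-2W+2v^{64}+64v^{68}$. Therefore
\[
\dot z/z\ge2v^4-2|u|^{1/4}+2W^{1/8}-2v^8-64v^{12}\ge v^4.
\]
As $z\le v^2$, this gives $\dot\rho\ge2\rho$. Hence $\dv(\rho h)\ge\rho/2$ near the origin.

Now let $n_0=2^{i_0}$ be large, and condition on $x_{n_0}$ with $|x_{n_0}|\le1/n_0$. Such values have positive probability. Put
\[
I_i=[2^i,2^{i+1}),\qquad r_i=2^{-i/7},\qquad R_n=\sum_{j\ge n}a(j)M^{(2)}_{j+1},
\]
where $M^{(2)}$ is the second coordinate of the noise. The variable $R_n$ is centered Gaussian with variance $O(n^{-1/3})$. The variable $u_n$ is Gaussian, with mean at most $1/n$ in absolute value and variance $O(n^{-2/3})$. Its variance is at least $cn^{-2/3}$ once $n\ge n_0+n_0^{2/3}$. So the expected fraction of $n\in I_i$ with $|u_n|\le2^{-i(1/3+1/100)}$ is $O(2^{-i/100})$. Note that $\frac13-\frac54(\frac13+\frac1{100})>-\frac1{10}$. Gaussian tail bounds and Markov's inequality now show that, with probability tending to one as $i_0\to\infty$, for all $i\ge i_0$,
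\begin{equation}\label{event}
\max_{n\in I_i}\max(|u_n|,|R_n|)\le r_i,\qquad \sum_{n\in I_i}a(n)|u_n|^{5/4}\ge2^{-i/10}.
\end{equation}

Assume (\ref{event}) and put $y_n=v_n+R_n$, so that $y_{n+1}=y_n+a(n)h_2(u_n,v_n)$. Suppose $|y_{2^i}|\le4r_i$, as is the case for $i=i_0$. While $|y_n|\le5r_i$ in $I_i$, the term $v^5$ contributes in total $O(2^{i/3}r_i^5)=o(r_i)$, and each single step is $o(r_i)$. When $|y_n|\ge2r_i$, the number $v_n$ has the sign of $y_n$ and $|v_n|\ge|u_n|$. The other term of $h_2$ then moves $y_n$ towards zero by at least $a(n)|u_n|^{5/4}/\sqrt2$.

Consequently $|y_n|\le5r_i$ throughout $I_i$. Since $r_i=o(2^{-i/10})$, the value $|y_n|$ falls below $2r_i$ at some time in $I_i$. Therefore $|y_{2^{i+1}}|\le2r_i+o(r_i)\le4r_{i+1}$. By induction $y_n\to0$, and so $x_n\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{angeli} D.\ Angeli, Some remarks on density functions for dual Lyapunov methods, \emph{Proc.\ 42nd IEEE Conference on Decision and Control}, 2003.

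\bibitem{anosov} D.\ V.\ Anosov, Existence of smooth ergodic flows on smooth manifolds, \emph{Math.\ USSR-Izv.} 8 (1974), 525--552.

\bibitem{benaim} M.\ Bena\"im, Dynamics of stochastic approximation algorithms, \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math.\ 1709, Springer, 1999, 1--68.

\bibitem{borkar} V.\ S.\ Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}, Cambridge University Press, 2008.

\bibitem{bm} V.\ S.\ Borkar and S.\ P.\ Meyn, The O.D.E.\ method for convergence of stochastic approximation and reinforcement learning, \emph{SIAM J.\ Control Optim.} 38 (2000), 447--469.

\bibitem{ccw} A.\ Carbery, M.\ Christ and J.\ Wright, Multidimensional van der Corput and sublevel set estimates, \emph{J.\ Amer.\ Math.\ Soc.} 12 (1999), 981--1015.

\bibitem{em} A.\ Eskin and G.\ Margulis, Recurrence properties of random walks on finite volume homogeneous manifolds, in \emph{Random Walks and Geometry}, de Gruyter, 2004.

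\bibitem{hh} P.\ Hall and C.\ C.\ Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{handel} R.\ van Handel, Almost global stochastic stability, \emph{SIAM J.\ Control Optim.} 45 (2006); arXiv:math/0411311.

\bibitem{hofbauer} J.\ Hofbauer, A general cooperation theorem for hypercycles, \emph{Monatsh.\ Math.} 91 (1981), 233--240.

\bibitem{kamal} S.\ Kamal, On the convergence, lock-in probability and sample complexity of stochastic approximation, arXiv:1007.4684.

\bibitem{kara} K.\ Karatapanis, One-dimensional system arising in stochastic gradient descent, arXiv:1802.06760.

\bibitem{karmakar} P.\ Karmakar and S.\ Bhatnagar, Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured, arXiv:1601.02217.

\bibitem{ljung} L.\ Ljung, Analysis of recursive stochastic algorithms, \emph{IEEE Trans.\ Automat.\ Control} 22 (1977), 551--575.

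\bibitem{pemantle} R.\ Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann.\ Probab.} 18 (1990), 698--712.

\bibitem{ppr} S.\ Prajna, P.\ A.\ Parrilo and A.\ Rantzer, Nonlinear control synthesis by convex optimization, \emph{IEEE Trans.\ Automat.\ Control} 49 (2004), 310--314.

\bibitem{qiu} J.\ Qiu, B.\ Ma, A.\ Milzarek and J.\ Zhang, Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework, arXiv:2608.03001.

\bibitem{rao} R.\ Ranga Rao, Relations between weak and uniform convergence of measures with applications, \emph{Ann.\ Math.\ Statist.} 33 (1962), 659--680.

\bibitem{rantzer} A.\ Rantzer, A dual to Lyapunov's stability theorem, \emph{Systems Control Lett.} 42 (2001), 161--168.

\bibitem{rm} H.\ Robbins and S.\ Monro, A stochastic approximation method, \emph{Ann.\ Math.\ Statist.} 22 (1951), 400--407.

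\bibitem{rs} H.\ Robbins and D.\ Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\bibitem{thoppe} G.\ Thoppe and V.\ S.\ Borkar, A concentration bound for stochastic approximation via Alekseev's formula, \emph{Stochastic Systems} 9 (2019), 1--26.

\bibitem{vidyasagar} M.\ Vidyasagar, Convergence of stochastic approximation via martingale and converse Lyapunov methods, arXiv:2205.01303.

\end{thebibliography}

\end{document}
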